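# A Short Convergence Proof for Gradient Sparsification with Error Feedback in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Han, Seo and Moon (2024) bound the convergence rate of federated learning (FL) when local updates are rotated to an alternative space and compressed there with error feedback. We give a short, self-contained proof of their theorem. Client drift and accumulated compression error are combined into one root-mean-square radius, for which the triangle inequality gives a linear inequality. Taking a suitable norm of that inequality bounds the radius over the whole run, and a standard descent step finishes the proof. No recursion is unrolled and no Lyapunov function is designed. The argument recovers the original bound, including its implicit constant, for a larger range of learning rates, which need not be monotone.

## 1. Introduction

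FL saves communication by letting clients take several gradient steps between uploads (McMahan et al., 2017) and by compressing the uploads. When the compressor is biased, each client stores what was discarded and adds it to its next message (Seide et al., 2014; Stich et al., 2018). Kim et al. (2024) apply an orthogonal mapping before compression. Their Theorem 4.3 shows that the resulting method converges on smooth non-convex objectives with heterogeneous clients, with a linear speedup and without a bound on the gradients.

**Motivation.** The original proof controls the squared client drift and the squared compression error by two separate recursions. Each needs a Young inequality tuned to the problem parameters, and each is then unrolled. The results enter a descent estimate with four separately bounded terms, and the remaining double sum is rearranged under the condition that the learning rates do not increase. However, both errors matter for the same reason: they move the point at which a gradient is evaluated. This suggests a question:

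*Can one quantity, controlled by the triangle inequality, replace both recursions?*

**Goal & Overview.** We define a radius $r_t$ that bounds the distance from every model in round $t$ to the usual virtual iterate. Let $R$ and $\Gamma$ measure the radii and the gradients over the whole run, and let $L$ be the smoothness constant. The proof consists of two inequalities,

$$7LR\le \Gamma+\text{(variance term)},\qquad \Gamma^2\le 4L^2R^2+\text{(initial gap and noise)},$$

and the substitution of the first into the second.

**Main Contribution.** The simplification has two sources. First, we leave distances unsquared, so drift and compression error add without cross terms. Second, we measure sequences in a norm that does not increase when a sequence is delayed by one round. In that norm the recursion for $r_t$ becomes a single inequality for the number $R$. The virtual iterate and the descent step are standard, and Section 5 gives their sources.

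## 2. Preliminaries

### 2.1. Federated Learning

There are $N$ clients with losses $F_n:\mathbb R^d\to\mathbb R$. The objective $F=\frac1N\sum_n F_n$ has a finite infimum $F^*$. Fix an initial model $w^0$ and learning rates $\eta_0,\dots,\eta_{T-1}>0$. In round $t$, client $n$ starts at $w_n^{t,0}=w^t$ and computes

$$w_n^{t,i+1}=w_n^{t,i}-\eta_t\big(\nabla F_n(w_n^{t,i})+\xi_n^{t,i}\big),\qquad 0\le i<H, \tag{1}$$

where $\xi_n^{t,i}$ is the sampling noise. Sums over $t$ run from $0$ to $T-1$.

### 2.2. Gradient Compression

**Definition 2.1.** A compressor $\mathcal C$ has parameter $\rho\in(0,1]$ if $\mathbb E\|g-\mathcal C(g)\|^2\le(1-\rho)\|g\|^2$ for every $g\in\mathbb R^d$. If $\mathcal C$ is randomized, each call uses fresh randomness.

Let $\varphi$ be an orthogonal linear map of $\mathbb R^d$, and let $e_n^0=0$. Each round ends with

$$p_n^t=e_n^t+\varphi(w_n^{t,H}-w^t),\qquad e_n^{t+1}=p_n^t-\mathcal C(p_n^t),\qquad w^{t+1}=w^t+\varphi^{-1}\Big(\frac1N\sum_n\mathcal C(p_n^t)\Big). \tag{2}$$

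Eqs. (1)–(2) are Algorithm 1 of Kim et al. (2024), with the aggregation weights $1/N$ used in their objective and their proof.

## 3. Proposed Method

This section defines the two objects on which the proof rests. Throughout, put

$$h_t=H\eta_t,\qquad \delta=1-\sqrt{1-\rho}.$$

### 3.1. One Radius for Drift and Compression

For a family $X=(X_1,\dots,X_N)$ of random vectors, write

$$|X|=\Big(\frac1N\sum_n\mathbb E\|X_n\|^2\Big)^{1/2}.$$

A single random vector is treated as a constant family. This is an $L^2$ norm, and by Jensen's inequality averaging over clients does not increase it. We write $e^t$, $p^t$ and $w^{t,i}$ for the families indexed by $n$.

**Definition 3.1 (Radius).** Set $r_{-1}=0$ and

$$r_t=|e^t|+\max_{0\le i\le H}|w^{t,i}-w^t|.$$

The radius bounds both the input to the compressor and the distance from each local model to the virtual iterate

$$x^t=w^t+\varphi^{-1}\Big(\frac1N\sum_n e_n^t\Big). \tag{3}$$

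### 3.2. One Norm for the Whole Run

The convergence bound weights round $t$ by its learning rate. We therefore use a weighted $\ell^2$ norm, maximized over forward shifts of the weights.

**Definition 3.2 (Run norm).** With $h_t=0$ for $t\ge T$, define for $u\in\mathbb R^T$

$$\|u\|_\star=\max_{0\le j\le T}\Big(\sum_t h_{t+j}\,u_t^2\Big)^{1/2}.$$

For non-increasing learning rates the maximum is attained at $j=0$. The other shifts allow us to treat arbitrary schedules.

## 4. Convergence Analysis

We use the assumptions of Kim et al. (2024), and spell out the unbiasedness and independence that their proof uses.

**Assumption 4.1.** Each gradient $\nabla F_n$ is $L$-Lipschitz.

**Assumption 4.2.** Given the history before step $(t,i)$, the noises $\xi_1^{t,i},\dots,\xi_N^{t,i}$ are independent, have mean zero, and have second moments at most $\sigma_l^2$. In addition, $\frac1N\sum_n\|\nabla F_n(w)-\nabla F(w)\|^2\le\sigma_g^2$ for all $w$.

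**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let $\mathcal C$ have parameter $\rho$. Put $\Delta=F(w^0)-F^*$, $\Omega_T=\sum_t\eta_t$ and $S=\sigma_g+\sigma_l/\sqrt H$. If $\eta_t\le\delta/(8HL)$ for all $t$, then*

$$\frac1{\Omega_T}\sum_t\eta_t\,\mathbb E\|\nabla F(w^t)\|^2\le\frac{16\Delta}{3\Omega_TH}+\frac{4L\sigma_l^2}{\Omega_TN}\sum_t\eta_t^2+\frac{32H^2L^2S^2}{3\delta^2\Omega_T}\sum_t\eta_t^3. \tag{4}$$

*In particular, let $C_1=\frac34+\frac{8(1-\rho)}{\rho^2}$. If $\eta_t\le 1/(\sqrt{144C_1}\,HL)$ for all $t$, then the left side of Eq. (4) is at most*

$$8\left[\frac{\Delta}{\Omega_TH}+\frac{L\sigma_l^2}{2\Omega_TN}\sum_t\eta_t^2+\frac{3C_1HL^2(6H\sigma_g^2+\sigma_l^2)}{\Omega_T}\sum_t\eta_t^3\right]. \tag{5}$$

Appendix A.1 gives the proof. Eq. (5) is Theorem 4.3 of Kim et al. (2024). They state it up to an absolute constant, which equals $8$ in the last display of their proof. Their linear speedup follows at once.

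**Corollary 4.4.** *Suppose that a constant learning rate $\eta=\Theta(\sqrt{N/(TH)})$ satisfies the condition of Theorem 4.3, and that $H=\mathcal O(T^{1/3}/N)$. Then, for fixed $L,\Delta,\rho,\sigma_l,\sigma_g$,*

$$\frac1T\sum_t\mathbb E\|\nabla F(w^t)\|^2=\mathcal O\Big(\frac1{\sqrt{NTH}}\Big).$$

## 5. Related Works

**Error feedback without local steps.** The virtual iterate (3) comes from perturbed iterate analysis (Mania et al., 2017), as applied to error feedback by Stich et al. (2018) and Karimireddy et al. (2019). Our Lemma A.3 is a version of this descent argument. The short non-convex proof of Karimireddy et al. treats one node and assumes bounded second moments of the stochastic gradients. Stich & Karimireddy (2020) remove that assumption and treat compression and local steps as separate instances of one framework. The view that the two effects are of the same kind is theirs. Stich (2020) treats heterogeneous clients with $H=1$ and replaces unrolling by a Lyapunov function. In that case his higher-order noise term depends on $\rho$ more favorably than Eq. (5) does.

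**Error feedback with local steps.** Basu et al. (2019) analyze the combination under bounded gradients. The bound of Yang et al. (2021) involves a trajectory-dependent ratio of second moments. Li & Li (2023) add an assumption on the averaged compression error. The main theorem of Redie et al. (2026), specialized to ordinary error feedback, requires a constant learning rate and $\rho>1/2$.

The only earlier proof of Eq. (5) that we know under the present assumptions is that of Kim et al. (2024), which builds on Reddi et al. (2021) and Li & Li (2023). The two arguments compare as follows.

| Step | Kim et al. (2024) | This paper |
|---|---|---|
| Client drift | Young inequality tuned to $H$, unrolled over local steps | Triangle inequality (Lemma A.2) |
| Compression error | Young inequality tuned to $\rho$, unrolled over rounds | One line of the same lemma |
| Descent | Four terms bounded separately | One completed square |
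| Summation | Double sum rearranged for non-increasing rates | One norm, for any schedule |

**Other related techniques.** Unsquared recursions for the compression error appear in Bai et al. (2026) and Bystrov et al. (2026), together with a uniform bound on the updates. Bounding the drift by a small multiple of itself is also known, for example in squared form in Li & Lyu (2023). Closing a cycle of inequalities between sequence norms is the small-gain method of control theory, used in distributed optimization by Nedić et al. (2017). Our contribution is the choice of radius and norm that makes these ideas suffice for the full theorem.

## 6. Conclusion

The convergence theorem of Kim et al. (2024) follows from one linear inequality for a radius and one descent inequality. As in their theorem, all clients participate, the mapping is fixed, and the stored errors are retained. The client sampling and error resets in their experiments lie outside both statements.

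## References

Bai, H., Sun, J., Yang, S., Xue, B., and Zhang, L. Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026.

Basu, D., Data, D., Karakus, C., and Diggavi, S. Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations. *NeurIPS*, 2019.

Bystrov, D., Chirkov, G., Medyakov, D., Bylinkin, D., and Beznosikov, A. Bridging compressed communication and local steps via spectral method in federated learning. arXiv:2610.23434, 2026.

Karimireddy, S. P., Rebjock, Q., Stich, S. U., and Jaggi, M. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

Kim, D.-Y., Han, D.-J., Seo, J., and Moon, J. Achieving lossless gradient sparsification via mapping to alternative space in federated learning. *ICML*, 2024.

Li, X. and Li, P. Analysis of error feedback in federated non-convex optimization with biased compression: Fast convergence and partial participation. *ICML*, 2023.

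Li, Y. and Lyu, X. Convergence analysis of sequential federated learning on heterogeneous data. *NeurIPS*, 2023.

Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M. I. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27(4):2202–2229, 2017.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Nedić, A., Olshevsky, A., and Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 27(4):2597–2633, 2017.

Reddi, S. J., et al. Adaptive federated optimization. *ICLR*, 2021.

Redie, D. K., Arablouei, R., and Werner, S. SA-PEF: Step-ahead partial error feedback for efficient federated learning. arXiv:2601.20738, 2026.

Seide, F., Fu, H., Droppo, J., Li, G., and Yu, D. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

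Stich, S. U. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388, 2020.

Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR*, 21, 2020.

Stich, S. U., Cordonnier, J.-B., and Jaggi, M. Sparsified SGD with memory. *NeurIPS*, 2018.

Yang, H., Liu, J., and Bentley, E. S. CFedAvg: Achieving efficient communication and fast convergence in non-IID federated learning. *WiOpt*, 2021.

## A. Appendix

### A.1. Convergence Analysis

Write $G_t=|\nabla F(w^t)|$. The condition on the learning rates reads $Lh_t\le\delta/8$. All iterates are square integrable, since the gradients and the compressor grow at most linearly in $L^2$. By Assumption 4.2, the noises are pairwise orthogonal in $L^2$. We will twice use

$$(\alpha+\beta)^2\le3\alpha^2+\tfrac32\beta^2. \tag{6}$$

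**Property A.1.** *The norm $\|\cdot\|_\star$ is monotone on nonnegative sequences, and $\|(0,u_0,\dots,u_{T-2})\|_\star\le\|u\|_\star$.*

Indeed, it is a maximum of weighted $\ell^2$ seminorms, and delaying $u$ replaces the shift $j$ by $j+1$.

**Lemma A.2 (Radius).** *For $0\le t<T$,*

$$r_t\le(1-\delta)\,r_{t-1}+h_t\,(Lr_t+G_t+S). \tag{7}$$

*Proof.* We have $e^0=0$. For $t\ge1$, Definition 2.1 and the isometry of $\varphi$ give

$$|e^t|\le(1-\delta)|p^{t-1}|\le(1-\delta)r_{t-1}.$$

By Eq. (1), $w^{t,i}-w^t$ is $-\eta_t$ times a sum of at most $H$ gradients and at most $H$ noises. Comparing $\nabla F_n(w_n^{t,k})$ first with $\nabla F_n(w^t)$ and then with $\nabla F(w^t)$ shows that each family of gradients has norm at most $Lr_t+\sigma_g+G_t$. By orthogonality, the sum of the noises has norm at most $\sqrt H\sigma_l$. Hence

$$|w^{t,i}-w^t|\le h_t(Lr_t+G_t+S).$$

Maximize over $i$ and add the two bounds. ∎

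**Lemma A.3 (Descent).** *For $0\le t<T$,*

$$\mathbb EF(x^{t+1})-\mathbb EF(x^t)\le-\frac{h_t}4G_t^2+h_tL^2r_t^2+\frac{3L\sigma_l^2}{4NH}h_t^2. \tag{8}$$

*Proof.* Let $v$ and $z$ be the averages of $\nabla F_n(w_n^{t,i})$ and of $\xi_n^{t,i}$ over the $NH$ pairs $(n,i)$, and let $a=\nabla F(x^t)$. The compressed messages cancel in Eqs. (2)–(3), so

$$x^{t+1}=x^t-h_t(v+z).$$

Assumption 4.2 gives $\mathbb E\langle a,z\rangle=0$ and $|z|^2\le\sigma_l^2/(NH)$. By smoothness, Eq. (6) and $3Lh_t\le1$,

$$
\begin{aligned}
\mathbb EF(x^{t+1})-\mathbb EF(x^t)&\le-h_t\,\mathbb E\langle a,v\rangle+\frac{Lh_t^2}2\Big(3|v|^2+\frac32|z|^2\Big)\\
&\le\frac{h_t}2\big(|a-v|^2-|a|^2\big)+\frac{3L\sigma_l^2}{4NH}h_t^2.
\end{aligned}
$$

Definition 3.1 gives $|x^t-w^{t,i}|\le r_t$ for every $i$. Since $a-v$ is the average of $\nabla F_n(x^t)-\nabla F_n(w_n^{t,i})$, we get $|a-v|\le Lr_t$. The case $i=0$ gives $G_t\le|a|+Lr_t$, and so $|a|^2\ge\frac12G_t^2-L^2r_t^2$. Substituting these two bounds proves Eq. (8). ∎

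***Proof of Theorem 4.3.*** Put

$$R=\|r\|_\star,\qquad\Gamma=\Big(\sum_th_tG_t^2\Big)^{1/2},\qquad B=\Big(\sum_th_t^3\Big)^{1/2}.$$

Since $h_{t+j}h_t\le(\delta/(8L))^2$, we have $\|(h_tG_t)_t\|_\star\le\delta\Gamma/(8L)$. Hölder's inequality gives $\sum_th_{t+j}h_t^2\le B^2$, so $\|(h_t)_t\|_\star\le B$. Now take the run norm of Eq. (7) and use Property A.1:

$$R\le(1-\delta)R+\frac\delta8R+\frac\delta{8L}\Gamma+SB,\qquad\text{that is,}\qquad 7LR\le\Gamma+\frac{8LSB}\delta. \tag{9}$$

Summing Eq. (8), with $x^0=w^0$ and $\sum_th_tr_t^2\le R^2$, gives

$$\Gamma^2\le4\Delta+\frac{3L\sigma_l^2}{NH}\sum_th_t^2+4L^2R^2. \tag{10}$$

By Eqs. (9) and (6),

$$4L^2R^2\le\frac4{49}\Big(3\Gamma^2+\frac{96L^2S^2B^2}{\delta^2}\Big)\le\frac{\Gamma^2}4+\frac{8L^2S^2B^2}{\delta^2}.$$

Insert this in Eq. (10), subtract $\Gamma^2/4$, and divide by $\frac34H\Omega_T$. The result is Eq. (4).

It remains to translate the constants. With $q=\sqrt{1-\rho}$ we have $1/\delta=1+q(1+q)/\rho\le1+2q/\rho$. The Cauchy–Schwarz inequality then gives

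$$\frac1{\delta^2}\le\Big(\frac43+\frac12\Big)\Big(\frac34+\frac{8q^2}{\rho^2}\Big)=\frac{11}6C_1,\qquad HS^2\le\frac76\big(6H\sigma_g^2+\sigma_l^2\big).$$

Because $64\cdot\frac{11}6<144$, the condition $\eta_t\le1/(\sqrt{144C_1}\,HL)$ implies $\eta_t\le\delta/(8HL)$. Because $\frac{16}3<8$ and $\frac{32}3\cdot\frac{11}6\cdot\frac76<24$, Eq. (4) implies Eq. (5) term by term. ∎

***Proof of Corollary 4.4.*** The first two terms of Eq. (4) are $\mathcal O((NTH)^{-1/2})$. The third is $\mathcal O(NH/T)$, which is $\mathcal O((NTH)^{-1/2})$ when $(NH)^3=\mathcal O(T)$. ∎

### A.2. Dependence Between Gradients and Noise

Lemma A.3 bounds $|v+z|^2$ by Eq. (6). The estimate of the term $A_3$ in Kim et al. (2024) instead uses $|v+z|^2=|v|^2+|z|^2$. This equality can fail for $H\ge2$, because later gradients depend on earlier noise. For example, take $N=d=1$, $H=2$, $F(w)=w^2/2$ and independent noises of variance $\sigma_l^2>0$. Then $\mathbb E[vz]=-\eta_t\sigma_l^2/4\ne0$. The proof above shows that their bound, with the same constant, holds without this equality.
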